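# Patches Suffice in Two Dimensions: Uniform Bayes Optimality of Patch Averaging, with Application to Blind Deblurring of Image Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patch-based restoration estimates each patch from the data it contains and averages the results. We bound what this loses against the Bayes estimator, which sees the whole image. For every prior obeying an area law for mutual information, including all finite-state hidden Markov fields, the excess mean squared error of $p\times p$ patches is $O(\sigma^2/\sqrt{\log p})$. The bound holds at every noise level $\sigma$, uniformly in the image size, with or without a second, blurred image of the scene. No power of $p$ can replace the logarithm, and in three dimensions there is no vanishing bound at all. As an application, a Gaussian mixture fitted to the patches of one blurred/noisy pair approaches, in linear time, the risk of an oracle that knows both the prior and the blur.

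## I. Introduction

Whether denoising methods are close to a fundamental limit is a long-standing question [2], [3]. The limit is usually computed for estimators that see one patch at a time. The true limit is the Bayes risk given the whole image, and the two differ whenever distant pixels carry information.

The same gap underlies the scene-adapted approach of Teodoro, Bioucas-Dias, and Figueiredo [1]. To fuse a blurred image with a noisy one [4], they fit a *Gaussian mixture model* (GMM) to the noisy patches and build a denoiser that averages patch estimates. They prove that the resulting plug-and-play algorithm converges, and assess its accuracy experimentally. They leave the case of an unknown blur open, suggesting that the noisy image should help. This leads to three questions:

- **(a)** Does one patch size bring patch averaging close to the Bayes risk for a whole class of priors, at every noise level and image size?
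- **(b)** Can that risk be reached from the pair alone, with the prior and the blur both unknown?
- **(c)** Which features of the problem make this possible?

For one fixed stationary process, large windows approach the Bayes risk by martingale convergence, a fact used in universal denoising [6]. That argument gives no control of the window size over a class of priors. The closest result we know is due to El Alaoui and Montanari [7]. They show that local algorithms are asymptotically optimal on amenable graphs when a random fraction of the labels is revealed, for *almost every* value of that fraction. Their argument works in any dimension but says nothing at a prescribed value. The exceptional values matter: Hu *et al.* [8] argue that local denoisers break down at critical noise levels.

Our approach draws on the Imry–Ma phenomenon, the rounding of first-order phase transitions by disorder in the plane [9], [10]. Dario, Harel, and Peled [11] quantified it for general spin systems, with rate $(\log\log p)^{-1/4}$. Ding and Wirth [12] obtained much sharper results for the Ising model, using regions adapted to the disorder. These theorems do not cover restoration. They require an independent random field, whereas a noisy image is correlated across pixels. Moreover, [11] controls spatial averages, whereas squared error is measured pixel by pixel.

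We prove the following.

- **(i)** In two dimensions, patch averaging is uniformly close to the Bayes risk, with no exceptional noise level (Theorem 1). No stationarity, mixing, or log-concavity is assumed.
- **(ii)** The worst-case rate is polylogarithmic. Uniform optimality fails in three dimensions, and it fails without the noisy image (Theorem 2).
- **(iii)** A scene-adapted GMM asymptotically attains the non-blind Bayes risk in blind deblurring of image pairs, uniformly over shift-invariant priors and blurs (Theorem 3).

Section II describes the model. Section III answers questions (a) and (c), Section IV answers (b), and Section V concludes. The longer proofs are in the appendices. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## II. Patch-Based Restoration of Image Pairs

### A. Formulation

The pixels form the torus $V=\mathbb Z_L^2$, with $n=L^2$. The image $x\in\mathbb R^V$ is random, with $\mathbb E\|x\|^2<\infty$. We observe a blurred image and a noisy image,

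$$u=Bx+\sigma_b z',\qquad y=x+\sigma z,\tag{1}$$

where $z,z'$ are standard white Gaussian noises, independent of each other and of $x$. Plain denoising is the case $B=0$.

Write $\operatorname{mmse}(a\mid b)=\mathbb E\|a-\mathbb E[a\mid b]\|^2$. The risk of an estimator and the Bayes risk are

$$R(\hat x)=\tfrac1n\mathbb E\|\hat x-x\|^2,\qquad R^*=\tfrac1n\operatorname{mmse}(x\mid y,u).$$

Let $P_i$, $i=1,\dots,n$, extract the $p\times p$ patches. Patch averaging is the estimator

$$\hat x^{(p)}=\frac1{p^2}\sum_i P_i^T\,\mathbb E[P_ix\mid P_iy,P_iu].\tag{2}$$

Each pixel lies in $p^2$ patches, so convexity gives

$$R(\hat x^{(p)})\le R_p:=\frac1{np^2}\sum_i\operatorname{mmse}(P_ix\mid P_iy,P_iu).\tag{3}$$

An estimator is *$p$-local* if its value at each pixel depends only on data at $\ell_\infty$-distance less than $p$. The estimator (2) is $p$-local.

### B. Priors Obeying an Area Law

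Let $w=(x,u)$, and let $w_A$ be its restriction to $A\subset V$. Let $|\partial A|$ be the number of nearest-neighbor edges joining $A$ to $A^c$. The model *obeys an area law with constant $h$* if

$$I(w_A;w_{A^c})\le h\,|\partial A|\qquad\text{for all }A\subset V,\tag{4}$$

where $I$ is mutual information.

Local interactions are known to imply area laws [13]. To state the cases we need, let $Q$ be an $r\times r$ square containing the origin, and call $Q_v=v+Q$ a *window*.

- A *hidden Markov prior* has $x_v=\xi_v(s_v)$ for fixed functions $\xi_v$. Here $s\in\{1,\dots,q\}^V$ has law proportional to $\prod_v\psi_v(s_{Q_v})$, with $\psi_v\ge0$. Hard constraints are allowed.
- A *Gibbs prior* has density proportional to $\exp(-\sum_vU_v(x_{Q_v}))$ on $[0,1]^V$, with $0\le U_v\le\bar U$. Total variation priors and the GMM patch prior of [5], restricted to $[0,1]^V$, are examples.

**Lemma 1.** *Suppose each $(Bx)_v$ is a convex combination of the pixels in $Q_v$. A hidden Markov prior satisfies (4) with $h=4r^2\log q$. If $\sigma_b>0$, a Gibbs prior satisfies (4) with $h=r^2\big(\bar U+\frac12\log(1+\frac1{4\sigma_b^2})\big)$.*

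*Proof.* Call a window *cut* if it meets both $A$ and $A^c$. A cut window contains a boundary edge. Hence there are at most $r^2|\partial A|$ cut windows, and their union $S$ has at most $4r^2|\partial A|$ pixels.

For a hidden Markov prior, $w_A$ and $w_{A^c}$ are independent given $s_S$. Their mutual information is therefore at most $|S|\log q$.

For a Gibbs prior, form a second law as follows. For each cut window $Q_v$, delete $U_v$ and replace $u_v$ by an independent $\mathcal N(\frac12,\sigma_b^2+\frac14)$ variable. The new law is a product across $A$ and $A^c$, so the Kullback–Leibler (KL) divergence of the true law from it bounds $I(w_A;w_{A^c})$. Each deletion contributes at most $\bar U$, and each replacement at most $\frac12\log(1+\frac1{4\sigma_b^2})$. ∎

## III. When Is a Patch Enough?

### A. A Uniform Bound

Our main result is proved in Appendix A.

**Theorem 1.** *Suppose (4) holds. For every $\sigma>0$ and $2\le p\le L$,*

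$$R(\hat x^{(p)})\le R_p\le R^*+\frac{C(h+1)\,\sigma^2}{\sqrt{\log p}}.\tag{5}$$

The proof does not use the form of $u$. Any second image is allowed, provided that (4) holds and $z$ is independent of $(x,u)$.

The idea is as follows. The excess error in a region measures how strongly the information shared with its exterior responds to the noise energy inside it. In a square of side $p$, that energy fluctuates by order $p$, while the information is at most of order $hp$. A single scale therefore bounds the excess per pixel by order $h\sigma^2$. Regions adapted to the noise at many scales gain the factor $\sqrt{\log p}$.

One consequence is that the Bayes risk cannot develop a jump in the noise level, however large the image.

**Corollary 1.** *Suppose (4) holds and $x\in[0,1]^V$. If $0<\epsilon\le\frac14$ and $\sigma\le\sigma'\le(1+\epsilon)\sigma$, then*

$$0\le R^*(\sigma')-R^*(\sigma)\le\frac{C(h+1)\sigma^2}{\sqrt{\log(1/\epsilon)}}+C\sqrt\epsilon .$$

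*Proof.* Adding noise cannot lower the Bayes risk. By Pinsker's inequality, the two noise laws on a patch are within total variation $Cp\epsilon$. Thus $R^*(\sigma')\le R_p(\sigma')\le R_p(\sigma)+Cp\epsilon$. Take $p=\min\{L,\lfloor\epsilon^{-1/2}\rfloor\}$, and use either (5) or $R_L=R^*$. ∎

### B. Limits of Locality

The next theorem, proved in Appendix B, answers question (c).

**Theorem 2.**

**(i)** *(The noisy image is needed.) For any $p$, $\sigma_b\ge0$, and $\epsilon>0$, there are a shift-invariant hidden Markov prior, with $q=4$ and $r=2$, and a two-tap blur with the following property. The Bayes risk given $u$ alone is at most $\epsilon$, but every $p$-local estimator based on $u$ alone has risk at least $\frac14-\epsilon$.*

**(ii)** *(There is no power law.) There is an absolute constant $q$ such that, for each $\sigma>0$, the following holds with some $c>0$. For every $p\ge2$, there is a hidden Markov prior on binary images of some size, with $q$ states and $r=2$, under which every $p$-local denoiser has risk at least $R^*+c/(\log p)^3$. Here $B=0$.*

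**(iii)** *(Two dimensions are needed.) On three-dimensional tori, statement (ii) holds with the lower bound $R^*+c$.*

At a fixed noise level, the worst-case excess risk in the plane thus lies between $(\log p)^{-3}$ and $(\log p)^{-1/2}$, up to constants. By (iii), no argument that works in every dimension, such as one based only on amenability, can prove Theorem 1.

## IV. Application to Blind Deblurring of Image Pairs

### A. Formulation

Assume now that $x\in[0,1]^V$ has a shift-invariant law. Let $B$ be a cyclic convolution whose kernel is nonnegative and sums to one. The prior and the kernel are unknown, and $\sigma,\sigma_b>0$ are known.

As in [1], we learn a GMM from the observed scene. Unlike [1], we fit it to the *joint* patches $\eta_i=(P_iy,P_iu)$, so that it absorbs the blur. These patches are observations of $(P_ix,P_iBx)\in[0,1]^{2p^2}$ in Gaussian noise of covariance $\Sigma=\operatorname{diag}(\sigma^2I,\sigma_b^2I)$.

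### B. Scene-Adapted Algorithm

The component means lie on a fixed grid, and the weights are fitted by *expectation-maximization* (EM).

**Algorithm 1** (parameters $p$ and $g$).

1. Let $\mu_1,\dots,\mu_K$ enumerate $\{0,\frac1g,\dots,1\}^{2p^2}$, and set $\alpha_j=1/K$.
2. Repeat $g$ times:
$$\beta_j^i=\frac{\alpha_j\,\mathcal N(\eta_i;\mu_j,\Sigma)}{\sum_l\alpha_l\,\mathcal N(\eta_i;\mu_l,\Sigma)},\qquad\alpha_j\leftarrow\frac1n\sum_i\beta_j^i.$$
3. Recompute $\beta$, and let $\hat x_i$ be the first $p^2$ entries of $\sum_j\beta_j^i\mu_j$.
4. Return $\hat x=p^{-2}\sum_iP_i^T\hat x_i$.

For fixed $p$ and $g$, the algorithm takes $O(n)$ arithmetic operations. Its guarantee is proved in Appendix C.

**Theorem 3.** *For any $\epsilon,h,\sigma,\sigma_b>0$, there are $p$, $g$, and $n_0$ with the following property. For every $n\ge n_0$, and every prior and blur as above that satisfy (4), Algorithm 1 has*

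$$R(\hat x)\le R^*+\epsilon,$$

*where $R^*$ is the Bayes risk with the prior and the blur known.*

The kernel need not be invertible or identifiable. The learning step is classical empirical Bayes [14], [15]. Theorem 1 is what allows a single choice of parameters to compete with the whole-image oracle over the entire class.

## V. Conclusion

Under an area law, patch averaging in two dimensions is uniformly close to Bayes optimal at every noise level. With a noisy companion image, a scene-adapted GMM reaches the same risk without knowing the prior or the blur.

These results concern what is attainable in principle. The bound (5) is uninformative for $8\times8$ patches, the mixture in Algorithm 1 is exponentially large in $p^2$, and we give no explicit $g$ or $n_0$. We do not claim that the fixed-weight estimator of [1] is optimal. The exact worst-case exponent of $\log p$, between $\frac12$ and $3$, remains open.

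## Appendix A: Proof of Theorem 1

Rescaling $x$ does not affect (4), so let $\sigma=1$. Then $R_p\le1$, and we may assume $p\ge16$. Set

$$m=\lfloor p^{1/4}\rfloor\ge2,\qquad\ell=\lfloor p/m\rfloor\ge m^3,\qquad k=m^2,\qquad N=\ell^2.$$

Fix a square $\Lambda$ of side $m\ell$. Let $\mathcal F$ be generated by $(y_\Lambda,u_\Lambda)$, and $\mathcal G$ by $(y_\Lambda,u_\Lambda,w_{\Lambda^c})$. Define

$$\Gamma=\operatorname{mmse}(x_\Lambda\mid\mathcal F)-\operatorname{mmse}(x_\Lambda\mid\mathcal G)=\mathbb E\big\|\mathbb E[z_\Lambda\mid\mathcal G]-\mathbb E[z_\Lambda\mid\mathcal F]\big\|^2\le kN.$$

We will show that

$$\frac\Gamma{kN}\le\frac{Ch}{\sqrt{\log m}}+\frac{Ck\log\ell}{\ell}.\tag{6}$$

This implies the theorem, for the following reason. Each patch contains such a square, which omits at most a fraction $2m/p$ of its pixels. Each omitted pixel has minimum mean squared error at most 1. The patch data include $(y_\Lambda,u_\Lambda)$. The whole pair $(y,u)$ is a function of $\mathcal G$ and the independent noise $z_{\Lambda^c}$, so $\operatorname{mmse}(x_\Lambda\mid y,u)\ge\operatorname{mmse}(x_\Lambda\mid\mathcal G)$. Hence $R_p-R^*$ is at most the right side of (6) plus $2m/p$. Since $k\le\ell^{2/3}$, this gives (5).

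From now on, $z$ means $z_\Lambda$. Divide $\Lambda$ into $k$ blocks of side $\ell$, indexed by $b\in\{1,\dots,m\}^2$. The rounded noise energies

$$\Theta_b=\lfloor\|z_b\|^2\rfloor$$

are i.i.d., independent of $w$, and have variance at most $4N$. Let $\nu_j$ be the law of $z_b$ given $\Theta_b=j$. For a union of blocks $A$, define

$$I_\theta(A)=I(y_A;w_{A^c}\mid u_A),\quad\text{computed under }\mathbb P(\,\cdot\mid\Theta=\theta).$$

This quantity depends only on the $\theta_b$ with $b$ in $A$. The noise remains independent of $w$ after conditioning. Data processing and (4) therefore give, for *every* $\theta$,

$$0\le I_\theta(A)\le h|\partial A|.\tag{7}$$

### A. The Excess Error as a Covariance

**Lemma 2.** $\ \Gamma\le-\sum_b\operatorname{Cov}\big(\Theta_b,I_\Theta(\Lambda)\big)+Ck^2\ell\log\ell$.

*Proof.* Let $\rho_1$ be the conditional density of $y_\Lambda$ given $(u_\Lambda,w_{\Lambda^c})$, and $\rho_0$ its conditional density given $u_\Lambda$. Both are Gaussian convolutions, hence smooth and positive. The variable $\imath=\log(\rho_1/\rho_0)(y_\Lambda)$ is integrable by (4).

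For fixed $w$, regard $\imath$ as a function of $z$. Differentiating the convolutions gives

$$\nabla\imath=\mathbb E[z\mid\mathcal F]-\mathbb E[z\mid\mathcal G].$$

The Gaussian Poincaré inequality yields $\mathbb E\operatorname{Var}(\imath\mid w)\le\Gamma$. Since $\mathbb E[\imath\mid w]$ is integrable and independent of $z$, the covariances below exist. Gaussian integration by parts gives

$$\operatorname{Cov}(\|z\|^2,\imath)=\mathbb E\langle z,\nabla\imath\rangle=-\Gamma.\tag{8}$$

First we replace $\|z\|^2$ by $S=\sum_b\Theta_b$. Their difference lies in $[0,k]$ and is independent of $w$. The covariance thus changes by at most $k\sqrt\Gamma\le k^{3/2}\ell$.

Next we replace $\mathbb E[\imath\mid\Theta]$ by $I_\Theta(\Lambda)$. Let $\pi$ be the probability mass function of $\Theta$, and let $\rho_0^\theta,\rho_1^\theta$ be the two densities given also $\Theta=\theta$. Then

$$I_\theta(\Lambda)-\mathbb E[\imath\mid\Theta=\theta]=\mathbb E\Big[\log\frac{\rho_1^\theta}{\rho_1}\,\Big|\,\Theta=\theta\Big]-\mathbb E\Big[\log\frac{\rho_0^\theta}{\rho_0}\,\Big|\,\Theta=\theta\Big].$$

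Both terms on the right are conditional KL divergences. Since $\rho_a^\theta\le\rho_a/\pi(\theta)$, each lies in $[0,-\log\pi(\theta)]$.

If $\pi_1$ is the mass function of one $\Theta_b$, then

$$\mathbb P\big(-\log\pi_1(\Theta_b)>2\log(\Theta_b+2)+t\big)\le\sum_{j\ge0}\frac{e^{-t}}{(j+2)^2}\le e^{-t}.$$

Hence $\|\log\pi(\Theta)\|_{L^2}\le Ck\log\ell$. As $\operatorname{Var}S\le4kN$, the second replacement changes the covariance by at most $Ck^{3/2}\ell\log\ell$. ∎

### B. Approximate Monotonicity

Up to a logarithmic error, extra noise in one block affects a large region less than a small one.

**Lemma 3.** *Let $\theta$ and $\theta'$ agree except at $b$, where $\theta_b=j<j'=\theta_b'$. Put $\delta(A)=I_\theta(A)-I_{\theta'}(A)$ and $\kappa=\log(4N(j'+1))$. If $A\subset A'$ are unions of blocks and $A$ contains $b$, then*

$$\delta(A')\le\delta(A)+\kappa.$$

*Proof.* We first couple $\nu_j$ and $\nu_{j'}$ by a nearly independent increment. Draw three independent variables: $z^-\sim\nu_j$, a uniform unit vector $\omega\in\mathbb R^N$, and $E$ with the law of the squared norm under $\nu_{j'}$. Since $\|z^-\|^2<E$, there is a unique $t>0$ with $\|z^-+t\omega\|^2=E$. Put $D=t\omega$ and $z^+=z^-+D$. The law of $z^+$ is rotation invariant, so $z^+\sim\nu_{j'}$.

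The density of $E$ is proportional to $s^{N/2-1}e^{-s/2}$ on $[j',j'+1)$. Since $j'\ge1$, its logarithmic derivative is at most $N/2$ in absolute value. Its supremum is therefore at most $\big(\int_0^{1/2}e^{-Ns/2}ds\big)^{-1}\le N$.

Given $(z^-,\omega)$, we have $0<dE/dt=2\langle z^+,\omega\rangle\le2\sqrt{j'+1}$. So $t$ has conditional density at most $2N\sqrt{j'+1}$, supported in $[0,2\sqrt{j'+1}]$. Comparison with the uniform law on that interval gives

$$I(D;z^-)=I(t;z^-\mid\omega)\le\kappa.\tag{9}$$

Independently, draw $w$ from its law and each remaining noise block $z_c$ from $\nu_{\theta_c}$. Put $y^\pm=x_b+z^\pm$ and $O_A=(u_A,y_{A\setminus b})$. By the chain rule,

$$\delta(A)=I(y^-;w_{A^c}\mid O_A)-I(y^+;w_{A^c}\mid O_A).$$

The pairs $(y^-,D)$ and $(y^+,D)$ determine each other. Their information about $w_{A^c}$ given $O_A$ is finite by (4). Expanding it in both ways gives

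$$\delta(A)=d(A)-I(D;w_{A^c}\mid O_A,y^-),\qquad d(A):=I(D;w_{A^c}\mid O_A,y^+).$$

The subtracted term is at most $I(D;w,z_{\Lambda\setminus b},z^-)=I(D;z^-)$. By (9), $d(A)-\kappa\le\delta(A)\le d(A)$, and the same holds for $A'$.

It remains to show $d(A')\le d(A)$. The noise $z_{A'\setminus A}$ is independent of all variables in $d(A)$. Together with $w_{A^c}$, it determines $y_{A'\setminus A}$, $u_{A'\setminus A}$, and $w_{(A')^c}$. Thus

$$d(A)=I(D;w_{A^c},z_{A'\setminus A}\mid O_A,y^+)\ge I(D;y_{A'\setminus A},u_{A'\setminus A},w_{(A')^c}\mid O_A,y^+)\ge d(A'),$$

where the last step is the chain rule. ∎

### C. Summing over Scales

Let $\phi$ be a function of sets of blocks with $\phi(\emptyset)=0$, and let $f$ be a real function on blocks. Order the blocks so that $f_{c_1}\ge\dots\ge f_{c_k}$, and put $A_i=\{c_1,\dots,c_i\}$. The Lovász extension [16] of $\phi$ is

$$\widehat\phi(f)=\sum_{i=1}^kf_{c_i}\big(\phi(A_i)-\phi(A_{i-1})\big)=\sum_{i<k}(f_{c_i}-f_{c_{i+1}})\phi(A_i)+f_{c_k}\phi(\Lambda).$$

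It is linear in $\phi$, and continuous and piecewise linear in $f$.

If $e(A)$ counts the adjacent pairs of blocks in $\Lambda$ that $A$ separates, then $|\partial A|\le\ell(e(A)+4m)$. So (7) and the second expression give

$$|\widehat{I_\theta}(f)|\le h\ell\Big(\sum_{c\sim c'}|f_c-f_{c'}|+12m\|f\|_\infty\Big).\tag{10}$$

We choose $f$ to be a logarithmic potential of the energies, as in the dual of the planar matching problem [17]:

$$G(c)=\sum_{i=\|c\|_\infty+1}^m\frac1i,\qquad f_c(\theta)=\sum_bG(c-b)\,(\theta_b-\mathbb E\Theta_b).$$

Here $0\le G\le G(0)$ and $\log m\le G(0)\le m$. There are $8i$ lattice points of $\ell_\infty$-norm $i$. Consequently, for adjacent $c,c'$,

$$\sum_bG(c-b)^2\le Cm^2,\qquad\sum_b\big(G(c-b)-G(c'-b)\big)^2\le C\log m.\tag{11}$$

Let $\Theta'$ be an independent copy of $\Theta$. We estimate from both sides the quantity

$$\Delta=\mathbb E\,\widehat{I_\Theta}(f(\Theta'))-\mathbb E\,\widehat{I_\Theta}(f(\Theta)).$$

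*Upper bound.* By (11), $\mathbb E|f_c(\Theta)-f_{c'}(\Theta)|\le C\ell\sqrt{\log m}$ for adjacent blocks.

For the maximum, replace $\Theta_b-\mathbb E\Theta_b$ by $\|z_b\|^2-N$. This changes each $f_c$ by at most $Cm^2$. We have $\mathbb Ee^{\lambda(\|z_b\|^2-N)}\le e^{2N\lambda^2}$ for $|\lambda|\le\frac14$. The choice $\lambda=\sqrt{\log m}/(m\ell)$ satisfies $\lambda G(0)\le\frac14$, so

$$\mathbb E\|f(\Theta)\|_\infty\le Cm^2+\lambda^{-1}\log(2k)+CNm^2\lambda\le Cm\ell\sqrt{\log m}.$$

Since (10) holds for every $\theta$, it follows that

$$\Delta\le Ch\,kN\sqrt{\log m}.\tag{12}$$

*Lower bound.* Take $b,j,j',\delta,\kappa$ as in Lemma 3, and put $G_b=G(\cdot-b)$. For any $f$, the slope of $s\mapsto\widehat\delta(f+sG_b)$ on each linear piece is

$$G(0)\delta(\Lambda)-\sum_i\big(G(0)-G(c_i-b)\big)\big(\delta(A_i)-\delta(A_{i-1})\big).$$

Before $b$ enters the chain $(A_i)$, the increments of $\delta$ vanish. At the step $c_i=b$, the coefficient vanishes. After that step, the increments are at most $\kappa$ by Lemma 3. All coefficients lie in $[0,G(0)]$, so

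$$\widehat\delta\big(f+(j'-j)G_b\big)-\widehat\delta(f)\ge(j'-j)\,G(0)\big(\delta(\Lambda)-k\kappa\big).\tag{13}$$

Now write $\Delta$ as a telescoping sum, replacing $\Theta_b$ by $\Theta_b'$ in the argument of $f$, one block at a time. At the step for $b$, condition on all other coordinates of both copies. Let $\psi(a,a')$ be the value of $\widehat{I}(f)$ with $a$ as the $b$-th energy in $f$ and $a'$ as the $b$-th energy in $I$. Let $j\le j'$ be the sorted values of $\Theta_b,\Theta_b'$. By exchangeability, this step contributes

$$\tfrac12\mathbb E\big[\psi(j',j)-\psi(j',j')-\psi(j,j)+\psi(j,j')\big].$$

The bracket is zero if $j=j'$, and otherwise it is the left side of (13). Moreover,

$$\tfrac12\mathbb E[(j'-j)\delta(\Lambda)]=-\operatorname{Cov}(\Theta_b,I_\Theta(\Lambda)),\qquad\mathbb E[(j'-j)\kappa]\le C\ell\log\ell,$$

the second by Cauchy–Schwarz. Summing over $b$ and applying Lemma 2 gives

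$$\Delta\ge G(0)\big(\Gamma-Ck^2\ell\log\ell\big).$$

Together with (12) and $G(0)\ge\log m$, this proves (6). ∎

## Appendix B: Proof of Theorem 2

### A. Claim (i)

Let $L$ be even, and let $\chi$ be one of the two binary checkerboards, chosen uniformly. Obtain $x$ by flipping each pixel of $\chi$ independently with probability $\eta\in(0,\frac12)$. Taking the checkerboard value and the flip as the state gives a shift-invariant hidden Markov prior with $q=4$ and $r=2$. Let $(Bx)_v=(x_v+x_{v+e})/2$, where $e=(1,0)$.

If no pixel within distance $p$ of $v$ is flipped, then $x_v=\chi_v$, and the data available at $v$ are independent of $\chi$. Every $p$-local estimator therefore has risk at least $\frac14(1-(2p+1)^2\eta)$.

On the other hand,

$$\mathbb E\big[(u_v-\tfrac12)^2(u_{v+e}-\tfrac12)\mid\chi\big]=\tfrac18(1-2\chi_{v+e})\,\eta(1-\eta)(1-2\eta).$$

Given $\chi$, these products have finite-range dependence. By Chebyshev's inequality, the sign of their average over even pixels identifies $\chi$ with probability tending to one as $L\to\infty$. Outputting that checkerboard has risk at most $\eta+o(1)$. Choose $\eta$ small and then $L$ large. ∎

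### B. Claims (ii) and (iii)

We build a hierarchical code from random hashing [18], [19]. Its bits can be decoded with the help of a short key, and the key is displayed in only one part of the image. Notation here is independent of Appendix A.

We use two published facts.

- *Linear-size hashing* [20]. There are pairwise independent families of functions $\{0,1\}^a\to\{0,1\}^a$ computable by Boolean circuits with $O(a)$ gates. Padding and truncation give other lengths.
- *Leftover hash lemma* [19], in its standard smoothed form. Suppose $\mathbb P(X\mid Z)\le2^{-s-t}$ except with probability $\epsilon$, and let $\phi$ be an independently drawn pairwise independent hash with $s$ output bits. Then $(\phi(X),\phi,Z)$ is within total variation $\epsilon+2^{-t/2}$ of $(U,\phi,Z)$, where $U$ is uniform and independent.

Let $d\in\{2,3\}$ be the dimension and $M=2^d$. Let $\gamma>0$ be the minimum mean squared error of a fair bit in Gaussian noise of level $\sigma$.

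**The code.** Take an $M$-ary tree with leaves at level $0$ and root at level $J$. For a constant $\tau\ge1$ chosen below, set

$$t_j=\big\lceil\tau\min(j,\sqrt J)\,M^{j/2}\big\rceil,\qquad c_0=1,\qquad c_j=c_{j-1}+5t_j\le Ct_j.$$

Each level-$j$ node has a *key* $W$ of $c_j$ bits and a *record* $O$. Write $\imath_j=-\log_2\mathbb P(W\mid O)$ and $H_j=\mathbb E\imath_j\le c_j$.

At a leaf, $W$ is an independent fair bit and $O$ is its noisy observation. At a node of level $j\ge1$, let $X$ collect the children's keys and $O^-$ their records. Draw a fresh hash $\phi$, and split $\phi(X)=(S,W)$. The *syndrome* $S$ has

$$s_j=\max\{0,\lfloor(M-1)H_{j-1}\rfloor-2t_j\}$$

bits. The record of the node is $O=(O^-,\phi,S)$.

**Step 1: concentration.** The variable $\jmath=-\log_2\mathbb P(X\mid O^-)$ is a sum of $M$ independent copies of $\imath_{j-1}$. Let $\phi_a$ denote the first $a$ bits of $\phi$, and put $\imath^{(a)}=-\log_2\mathbb P(\phi_a(X)\mid O^-,\phi)$.

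Always $\imath^{(a)}\le\jmath$, and $\mathbb P(\imath^{(a)}>a+t)\le2^{-t}$. Pairwise independence gives

$$\mathbb E\big[2^{-\imath^{(a)}}\mid X,O^-\big]\le2^{-\jmath}+2^{-a},$$

so $\mathbb P(\imath^{(a)}<\min(\jmath,a)-t)\le2^{1-t}$. Hence $\|\imath^{(a)}-\min(\jmath,a)\|_{L^2}\le C$.

It follows that $\imath_j=\imath^{(s_j+c_j)}-\imath^{(s_j)}$ is within $C$, in $L^2$, of a 1-Lipschitz function of $\jmath$. The standard deviations therefore satisfy $\operatorname{sd}(\imath_j)\le\sqrt M\operatorname{sd}(\imath_{j-1})+C$. Since $\operatorname{sd}(\imath_0)\le C$, we get $\operatorname{sd}(\imath_j)\le CM^{j/2}$.

By Chebyshev's inequality, a sum of at most $M$ independent copies of $\imath_{j-1}$ deviates from its mean by more than $t_j$ with probability at most $\epsilon_j'=C/(\tau\min(j,\sqrt J))^2$. Put $\epsilon_j=\epsilon_j'+2^{-t_j/2}$. Choose $\tau$, depending only on $\gamma$, so that $\sum_{j=1}^J\epsilon_j\le\gamma/8$ for every $J$.

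**Step 2: decoding with the key.** Given $O^-$, list the values of $X$ with conditional probability at least $2^{-MH_{j-1}-t_j}$. The list has at most $2^{MH_{j-1}+t_j}$ entries and contains $X$ except with probability $\epsilon_j'$.

Since $s_j+c_j\ge MH_{j-1}+2t_j$, some wrong entry hashes to $(S,W)$ with probability at most $2^{-t_j}$. Thus $(O,W)$ determines the children's keys with error probability at most $\epsilon_j$. Descending along one path, the root's record and key determine any given leaf bit with error probability at most $\gamma/8$.

**Step 3: no decoding without the key.** Fix a leaf and its ancestor at level $j$. Condition on all variables in the child subtree that contains the leaf. If $s_j>0$, the other $M-1$ keys have conditional probability at most $2^{-s_j-t_j}$ given their records, except with probability $\epsilon_j'$.

By the leftover hash lemma, replacing $S$ with independent uniform bits changes the joint law of the leaf bit and $O$ by at most $\epsilon_j$ in total variation. This is trivially true if $s_j=0$. After the replacement, $O$ says no more about the leaf than the child's record does.

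Squared errors lie in $[0,1]$, so level $j$ lowers the leaf's minimum mean squared error by at most $\epsilon_j$. Given only the root's record, that error is at least $7\gamma/8$.

**Step 4: layout.** We use a recursive layout of the kind familiar from circuit design [21]. The circuit of a level-$j$ node, including its terminals, has at most $C_0t_j$ gates of bounded fan-in and fan-out, with $C_0$ absolute. Put

$$\rho_0=L_0=1,\qquad\rho_j=\big\lceil(C_0t_j)^{1/(d-1)}\big\rceil,\qquad L_j=2L_{j-1}+\rho_j.$$

A level-$j$ interval consists of two level-$(j-1)$ intervals separated by a *core* of length $\rho_j$. A level-0 interval is its own core. Each level-$j$ node occupies a product of $d$ level-$j$ intervals. This cube contains the cubes of its $M$ children and a central *core cube*, the product of the cores.

Place the node's gates at distinct points of the core cube whose coordinate sum is $0$ modulo $\rho_j$. There are $\rho_j^{d-1}$ such points, at most one on each axis-parallel line.

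Bring each child's output wires into the core cube by a common translation, performed one coordinate at a time. They fit because $\rho_{j-1}\le\rho_j$. At each stage, the wires of one child use distinct lines.

It remains to join endpoints inside the core cube, where each line contains $O(1)$ endpoints. If $d=2$, use L-shaped paths. If $d=3$, join $(a,b,c)$ to $(a',b',c')$ through

$$(t,b,c),\quad(t,b',c),\quad(t,b',c').$$

Each wire shares its value of $c$, or of $b'$, with $O(\rho_j)$ others. Color the wires greedily with $O(\rho_j)$ colors so that such wires differ. Let the position of $t$ in the core be the color modulo $\rho_j$. In both dimensions, each line then carries $O(1)$ wires of this node.

Every segment drawn for a level-$j$ node stays in that node's cube, and its transverse coordinates lie in cores of level $j$ or $j-1$. Each coordinate belongs to exactly one core. A grid edge is therefore used by at most two nodes, and the number of wires at any pixel is bounded by an absolute constant.

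**Step 5: the prior.** On the torus of side $L_J$, let each leaf pixel display its bit. Copy each bit of the root key along the line through its terminal, parallel to the first axis, and display it on the $\rho_J$ pixels of that line in the root core cube. All other pixels are zero. The root key can be read from $y$ with error probability at most $c_Je^{-\rho_J/(8\sigma^2)}$. This is below $\gamma/8$ for $J\ge J_0(\sigma)$.

Condition on all hashes and syndromes. The wire values are then uniform on the solutions of constraints involving only single pixels and neighboring pairs. Taking the wire values at a pixel as its state gives a hidden Markov prior with $r=2$ and an absolute constant $q$. We bound its risks on average over the hashes and syndromes.

Take $J=\max\{J_0,\lceil\log_2p\rceil+2\}$. Half of the leaves have their first coordinate in an outermost level-$(J-2)$ interval. These leaves are farther than $p$ from the root core cube.

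At such a leaf, even the best $p$-local estimator for the conditioned prior is a function of the root's record and independent noise. By Step 3, its average error is at least $7\gamma/8$. By Step 2, the Bayes estimator has average error at most $\gamma/4$. At every other pixel the excess error is nonnegative. Hence, for some choice of hashes and syndromes, every $p$-local estimator has excess risk at least

$$\frac\gamma4\Big(\frac{2^J}{L_J}\Big)^d,\qquad\text{where}\quad\frac{L_J}{2^J}=1+\sum_{j=1}^J\rho_j2^{-j}.$$

For $d=2$, we have $\rho_j\le C\tau\sqrt J\,2^j$. The sum is $O(\tau J^{3/2})$, which proves (ii). For $d=3$, we have $\rho_j\le C\sqrt{\tau j}\,2^{3j/4}$. The sum is bounded independently of $J$, which proves (iii). ∎

## Appendix C: Proof of Theorem 3

By Theorem 1, fix $p$ so that $R_p\le R^*+\epsilon/2$ throughout the class.

**Optimization.** We use the argument of Csiszár and Tusnády [22]. Let $\mathcal L(\alpha)$ be the average log-likelihood of the $\eta_i$, let $\alpha^*$ maximize it, and let $\alpha^{(t)}$ be the EM iterates. The optimality conditions make $\alpha^*$ a fixed point of EM. Joint convexity of the KL divergence gives

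$$\mathrm{KL}(\alpha^*\|\alpha^{(t+1)})\le\frac1n\sum_i\mathrm{KL}\big(\beta^i(\alpha^*)\|\beta^i(\alpha^{(t)})\big)=\mathrm{KL}(\alpha^*\|\alpha^{(t)})-\mathcal L(\alpha^*)+\mathcal L(\alpha^{(t)}).$$

EM never decreases $\mathcal L$, so summing over $t$ yields

$$\mathcal L(\alpha^*)-\mathcal L(\alpha^{(g)})\le\frac{\log K}g=\frac{2p^2\log(g+1)}g.\tag{14}$$

**Estimation.** For a probability law $F$ on $[0,1]^{2p^2}$, let $f_F$ be the density of $F*\mathcal N(0,\Sigma)$. Let $m_F(\eta)$ be the corresponding posterior mean, and put

$$\lambda_F(\eta)=\log f_F(\eta)+\tfrac12\eta^T\Sigma^{-1}\eta.$$

The gradient of $\lambda_F$ is $\Sigma^{-1}m_F$, and the Jacobian of $m_F$ is the posterior covariance times $\Sigma^{-1}$. Both functions are therefore Lipschitz, and bounded at the origin, uniformly in $F$. Weak convergence of $F$ implies locally uniform convergence of both.

Let $\hat F=\sum_j\alpha_j^{(g)}\delta_{\mu_j}$, and let $\bar F$ be the empirical law of the clean patches $(P_ix,P_iBx)$. We claim that

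$$\sup_{x,B}\ \mathbb E\Big[\frac1n\sum_i\|m_{\hat F}(\eta_i)-m_{\bar F}(\eta_i)\|^2\,\Big|\,x\Big]\longrightarrow0\quad\text{as }\min(n,g)\to\infty.\tag{15}$$

Otherwise, take a sequence of deterministic images and blurs along which this expectation stays bounded away from zero. Pass to a subsequence with $\bar F\to F$ weakly and $\sum1/n<\infty$, and realize it on one probability space.

Each $\eta_i$ is independent of all but at most $4p^2$ others. So the empirical average of a bounded Lipschitz function, or of $\|\eta\|^2$, has variance $O(1/n)$. By Chebyshev and Borel–Cantelli, the empirical law of the $\eta_i$ almost surely converges weakly to $f_F$, with bounded second moments.

On this event, let $F'$ be any weak limit point of $\hat F$. Use (14) to compare $\hat F$ with the law obtained by rounding $F$ to the grid. The functions $\lambda$ converge locally uniformly and have uniformly linear growth, so in the limit

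$$\int\lambda_{F'}f_F\ge\int\lambda_Ff_F.$$

This says that $\mathrm{KL}(f_F\|f_{F'})\le0$. Gaussian convolution is injective, so $F'=F$. Thus $m_{\hat F}$ and $m_{\bar F}$ both converge locally uniformly to $m_F$. By tightness and boundedness, the average in (15) tends to zero almost surely, and hence in expectation. This contradiction proves (15).

**Comparison with the oracle.** Given $x$, the average error $\frac1n\sum_i\mathbb E[\|\varphi(\eta_i)-P_ix\|^2\mid x]$ of any function $\varphi$ is its risk under the prior $\bar F$. The first $p^2$ entries of $m_{\bar F}$ therefore minimize it.

By shift invariance, $\mathbb E[P_ix\mid\eta_i]$ is the same function of $\eta_i$ for all $i$, so it is one of the competitors. Averaging over $x$ shows that the per-pixel patch error of $m_{\bar F}$ is at most $R_p$.

All estimates are bounded. By (15), the per-pixel patch error of $m_{\hat F}$ is therefore at most $R_p+\epsilon/2$ once $g$ and $n$ exceed thresholds depending only on $p,\epsilon,\sigma,\sigma_b$. Averaging the patches does not increase the error, as in (3). Hence $R(\hat x)\le R^*+\epsilon$. ∎

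## References

[1] A. M. Teodoro, J. M. Bioucas-Dias, and M. A. T. Figueiredo, "Scene-adapted plug-and-play algorithm with guaranteed convergence: Applications to data fusion in imaging," arXiv:1801.00605, 2018.

[2] P. Chatterjee and P. Milanfar, "Is denoising dead?" *IEEE Trans. Image Process.*, 2010.

[3] A. Levin, B. Nadler, F. Durand, and W. T. Freeman, "Patch complexity, finite pixel correlations and optimal denoising," *ECCV*, 2012.

[4] L. Yuan, J. Sun, L. Quan, and H.-Y. Shum, "Image deblurring with blurred/noisy image pairs," *ACM Trans. Graph.*, 2007.

[5] D. Zoran and Y. Weiss, "From learning models of natural image patches to whole image restoration," *ICCV*, 2011.

[6] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, 2005.

[7] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313, 2019.

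[8] F. Hu, G. Liu, Y. F. Zhang, and X. Gao, "Local diffusion models and phases of data distributions," arXiv:2508.06614, 2025.

[9] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, 1975.

[10] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, 1990.

[11] P. Dario, M. Harel, and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711, 2021.

[12] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," *Duke Math. J.*, 2023.

[13] M. Wolf, F. Verstraete, M. Hastings, and J. I. Cirac, "Area laws in quantum systems: Mutual information and correlations," *Phys. Rev. Lett.*, 2008.

[14] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," *Proc. Second Berkeley Symp.*, 1951.

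[15] J. Kiefer and J. Wolfowitz, "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters," *Ann. Math. Statist.*, 1956.

[16] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[17] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

[18] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[19] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[20] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography with constant computational overhead," *STOC*, 2008.

[21] C. E. Leiserson, "Area-efficient graph layouts (for VLSI)," *FOCS*, 1980.

[22] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, 1984.
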